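# The Sharp Price of Finite-Sample Coverage for Smooth Conditional Quantile Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A parametric quantile curve, such as a Cornish–Fisher curve, gains accuracy by pooling information across levels, but it guarantees nothing when it is wrong. We determine how much of that gain survives once finite-sample marginal coverage is imposed. We consider one-sided prediction bounds at fixed levels and a smooth, identifiable, uniformly ergodic parametric working model for a time series. The loss is the mean squared error of conditional coverage under that model. The local asymptotic minimax risk is $(V+\kappa\tau^2)/n$, where $V$ is the parametric bound and $\tau^2$ is the asymptotic variance of the model's in-sample miss rate. We prove that $\kappa=1/e$ if coverage must hold for all stationary processes with a known geometric mixing rate, and that this rises to $\kappa=1$ if overcoverage under the model must be $o(n^{-1/2})$. If coverage must hold for all stationary processes, then $\kappa=1/2$. Rules that are nested across levels attain these values, the last at almost every parameter. For i.i.d. working models, $1/e$ and $1/2$ are the prices of i.i.d. validity and of exchangeable validity. Hence, under this loss, no conformal bound is optimal among the bounds that are valid for all i.i.d. laws.

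## 1. Introduction

A useful prediction bound should be accurate when the forecaster's model is good and safe when it is not. Conformal prediction supplies safety by calibrating with an empirical quantile of past scores. That quantile is noisy, particularly in the tails, and the noise remains even when the model is exactly right.

Yu, Zhu & Zhu (2026) reduce such noise in their CQACP method by fitting a Cornish–Fisher (CF) curve across many quantile levels. Under high-level conditions, they obtain a smaller mean squared error (MSE), nested intervals, and asymptotic conditional coverage. They give no finite-sample guarantee. Conformalizing the fitted curve would bring back the noise that the fit removed. *How much of the gain from pooling across levels is compatible with finite-sample coverage?*

We answer this question to first order for one-sided bounds and regular parametric working models, including CF autoregressions of fixed order with bounded features. Let $V/n$ be the MSE of the conditional coverage of the efficiently fitted curve. Let $\tau^2/n$ be the asymptotic variance of its in-sample miss rate. Table 1 gives the smallest possible local minimax risks.

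| Coverage requirement | Optimal $n\cdot\mathrm{MSE}$ |
|---|---|
| None (classical) | $V$ |
| Valid under a known geometric mixing rate | $V+\tau^2/e$ |
| Valid for every stationary process | $V+\tau^2/2$ |
| As in row 2, with overcoverage $o(n^{-1/2})$ under the model | $V+\tau^2$ |

*Table 1.* The price of coverage under Assumptions 1–3. For an i.i.d. working model, rows 2 and 3 also hold with "all i.i.d. laws" and "all exchangeable laws", respectively.

Without features, $V+\tau^2$ is the risk of split conformal prediction. A valid rule can then keep a fraction $1-1/e\approx63\%$ of the parametric gain, and no more. A conformal method can keep at most half, and a rule with exact coverage keeps none.

The mechanism is that coverage is a one-sided constraint on an expectation. A rule need not correct every shortfall it observes, provided that its correction is large enough on average under every admissible law. The cheapest such correction is exponential in the observed shortfall.

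Our contributions, for the models just described, are as follows.

- We prove the lower bounds in Table 1 for all rules, including randomized and order-dependent ones. We also find the exact trade-off between overcoverage and risk that connects rows 2 and 4.
- We construct rules with finite-sample coverage that attain these bounds simultaneously over a central range of levels, without quantile crossing. Under known mixing, attainment is uniform on compact parameter sets. Under stationarity alone, it holds at almost every parameter, and any prescribed parameter can be included.
- We deduce a first-order gap, at every fixed level, between what is possible for i.i.d. data and what any exchangeability-based bound can achieve.

## 2. Background and Related Work

### 2.1. Conformal prediction and the cost of validity

Conformal prediction is valid for all exchangeable laws, and it is universal among symmetric methods with this property (Vovk et al., 2005; Angelopoulos et al., 2024). Burnaev and Wasserman asked how much is lost by conformalizing a model that is already correct; see Vovk et al. (2019).

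The closest result to ours is that of Burnaev & Vovk (2014). They show that conformalized ridge regression differs from the Bayesian interval by a Gaussian term of order $n^{-1/2}$. This corresponds to the full charge $\tau^2$ in Table 1. They analyze one procedure, whereas we optimize over all valid rules. Areces et al. (2024) prove worst-case lower bounds of order $n^{-1/2}$ for training-conditional coverage error.

Vovk (2025a, 2025b) studies predictors that are valid only for i.i.d. data and shows that they can improve on conformal predictors. A factor $e$ appears there as a limit on the improvement of small p-values. Our separation concerns a different quantity, the first-order risk at a fixed level.

### 2.2. Score calibration for time series

Xu & Xie (2023) and Chernozhukov et al. (2021) obtain asymptotic conditional coverage from estimated conditional distributions. We use the latter's distributional score. Oliveira et al. (2024), Barber & Pananjady (2025) and Zhai et al. (2026) bound the coverage error of split conformal prediction under dependence.

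Online methods control the long-run miss rate on every sequence (Gibbs & Candès, 2021). Gui et al. (2026) determine the order of the cost of such control for i.i.d. data. Their rule outputs the whole space when an error budget is exhausted, a device that we also use in Section 4.3. To our knowledge, the constants $1/e$ and $1/2$ in Table 1 are new, even for i.i.d. data.

### 2.3. Cornish–Fisher curves and other tools

A CF curve (Cornish & Fisher, 1938) writes the $p$-quantile as a linear combination of $\psi_K(z_p)=(H_0(z_p),\dots,H_{K-1}(z_p))^\top$. Here the $H_j$ are Hermite polynomials and $z_p=\Phi^{-1}(p)$.

Several of our ingredients are classical. The quantity $\tau^2$ is the variance of the empirical process with estimated parameters (Durbin, 1973). The lower bounds combine local asymptotic normality (van der Vaart, 1998) with the argument of Hammersley (1950) and Chapman & Robbins (1951). Signed mixtures are familiar from finite exchangeability (Kerns & Székely, 2006), and products $\prod_i(1+x_i)$ from betting arguments (Waudby-Smith & Ramdas, 2024).

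## 3. Problem Setup

Let $Z_t=(X_t,Y_t)$, where $X_t$ lies in a standard Borel space and $Y_t\in\mathbb R$ is a response or a residual. A *rule* outputs a bound $\widehat q_n(p)\in[-\infty,\infty]$ from $Z_1,\dots,Z_n$, $X_{n+1}$, and independent randomness. Write $\alpha=1-p$. The rule is *valid* for a class of laws if

$$\mathbb P\big(Y_{n+1}\le \widehat q_n(p)\big)\ge p\quad\text{for every }n\text{ and every law in the class.}\tag{1}$$

It is *nested* if $\widehat q_n(p)$ is nondecreasing in $p$. We consider two classes:

- $\mathcal S$ contains all strictly stationary processes.
- $\mathcal M\subset\mathcal S$ contains those whose $\beta$-mixing coefficients satisfy $\beta(j)\le2^{-\lfloor j/m_0\rfloor}$ for all $j$. The integer $m_0$ is known, and is large enough for the working model to satisfy Assumption 1.

**Working model.** Let $\Theta\subset\mathbb R^d$ be bounded, open and convex. The case $d=0$, a single curve, is allowed. Under $\mathbb P_\theta$, the process is a stationary Markov chain. Given $X_t$ and the past, $Y_t$ has density $f_\theta(\cdot\mid X_t)$, distribution function $F_\theta(\cdot\mid X_t)$ and quantile curve $Q_\theta(\cdot\mid X_t)$. Given the past, $X_{t+1}$ is drawn from a kernel $\Lambda(\cdot\mid Z_t)$ that does not depend on $\theta$. Our rules do not use $\Lambda$. We call the model *i.i.d.* if $\Lambda$ ignores $Z_t$. Set $Q_\theta(0\mid x)=-\infty$ and $Q_\theta(1\mid x)=+\infty$.

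**Risk.** Under the model, the coverage conditional on all inputs of the rule is $F_\theta(\widehat q_n(p)\mid X_{n+1})$. Define the scaled risk and overcoverage by

$$R_n(\theta)=n\,\mathbb E_\theta\big[(F_\theta(\widehat q_n(p)\mid X_{n+1})-p)^2\big],\qquad B_n(\theta)=\sqrt n\,\big(\mathbb P_\theta(Y_{n+1}\le\widehat q_n(p))-p\big).$$

To exclude superefficiency, we use the local worst case

$$R^*(\theta)=\sup_{c>0}\ \limsup_{n\to\infty}\ \sup_{|\vartheta-\theta|\le c/\sqrt n}R_n(\vartheta),$$

and define $B^*(\theta)$ in the same way.

**The two variances.** Fix $\theta$ and $p$. Let $\pi$ be the law of $Z_t$, and write $\pi\varphi=\int\varphi\,d\pi$. The miss indicator and the score are

$$\chi_{\vartheta,u}(x,y)=\mathbf 1\{y>Q_\vartheta(u\mid x)\},\qquad s_\vartheta=\nabla_\vartheta\log f_\vartheta.$$

Abbreviate $\chi=\chi_{\theta,p}$ and $s=s_\theta$, and put

$$I=\pi(ss^\top),\quad g(x)=\mathbb E_\theta[\chi s\mid X=x],\quad \bar g=\pi g,\quad \eta=I^{-1}\bar g,\quad h=\chi-\alpha-\eta^\top s.$$

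Thus $h$ is the part of the miss indicator that the score does not explain, and $\pi(hs)=0$. Finally,

$$V=\pi(g^\top I^{-1}g),\qquad \tau^2=\pi h^2=p\alpha-\bar g^\top I^{-1}\bar g.\tag{2}$$

## 4. Valid Adjustment of a Conditional Quantile Curve

Both rules output $Q_{\widehat\theta}(\widehat u\mid X_{n+1})$ at an adjusted level $\widehat u$. Fix $p_0\in(0,1/2)$. We first define the rules for multiples $p$ of $1/n$ in $[p_0,1-p_0+1/n)$. They output $+\infty$ when $n<n_0$, where $n_0$ depends on the tuning constants but not on the law of the data.

Let $\Theta_n\subset\Theta$ be a $(1/n)$-net with $O(n^d)$ points. For a set $J$ of times, let $P_J$ denote the empirical mean over $J$. Let $\widehat\theta(J)$ maximize $P_J\log f_\vartheta$ over $\Theta_n$, with ties broken in a fixed order.

### 4.1. The Gaussian picture

This subsection is motivation only. Let $W$ be the standardized excess miss rate of the fitted model. If the fitted bound undercovers by $\mu\tau/\sqrt n$, then approximately $W\sim N(\mu,1)$. Raising the level by $\tau\psi(W)/\sqrt n$ restores coverage if $\mathbb E_\mu\psi(W)\ge\mu$ for all $\mu$. Under the model, this adds $\tau^2\,\mathbb E_0\psi(W)^2$ to the scaled risk.

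Ordinary conformalization takes $\psi(W)=W$, at cost $1$. Correcting only upward takes $\psi(W)=W_+$, at cost $1/2$. The choice $\psi(W)=e^{W-3/2}$ has mean $e^{\mu-1}\ge\mu$ and costs $1/e$. It leaves moderate shortfalls partly uncorrected, which exchangeability does not allow.

### 4.2. Exponential adjustment under known mixing

In finite samples we replace the exponential by a product, whose mean can be computed exactly. The parameter $b\in[0,1]$ controls overcoverage, and $b=1$ minimizes risk. Put

$$m=m_0\lceil(\log_2n)^2\rceil,\qquad k=\lceil\log\log n\rceil .$$

**Algorithm 1.**

1. **Split.** Form successive blocks $J_0,\dots,J_{k+1}$ of length $\lfloor n/(k+2)\rfloor-m$, each followed by at least $m$ unused times. Let $J=J_1\cup\dots\cup J_k$. Let $\mathcal C$ consist of every $m$-th time in $J_{k+1}$, and put $N=|\mathcal C|$.

2. **Pilot.** Put $\widetilde\theta=\widehat\theta(J_0)$ and $\widetilde\chi=\chi_{\widetilde\theta,p}$. Let $\widetilde\eta$ be the minimum-norm least squares coefficient of $\widetilde\chi-\alpha$ on $s_{\widetilde\theta}$ over $J_0$. Set
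$$\widetilde h=\widetilde\chi-\alpha-\widetilde\eta^\top s_{\widetilde\theta},\qquad \widetilde\sigma=\big((P_{J_0}\widetilde h^2)^{1/2}+1/n\big)/\sqrt{|J|}.$$

3. **Correct.** If $b=0$, put $\Gamma=0$. Otherwise let $x_i$ be $bP_{J_i}\widetilde h/(k\widetilde\sigma)$ clipped to $[-1,1]$, and put
$$\Gamma=\frac{\widetilde\sigma}{b}\Big\{\sum_{i=1}^kx_i+1-b^2-\Big(1+\frac{b^2}{k}\Big)^{1-k}\prod_{i=1}^k(1+x_i)\Big\}.\tag{3}$$

4. **Calibrate.** Put $\widehat\theta=\widehat\theta(J)$ and
$$\rho=\big\lfloor(N+1)(\alpha+\Gamma-P_J\widetilde\chi-1/n)\big\rfloor+\sum_{t\in\mathcal C}\widetilde\chi(Z_t).\tag{4}$$
Let $\widehat u(p)$ be the $\rho$-th largest of the scores $F_{\widehat\theta}(Y_t\mid X_t)$, $t\in\mathcal C$. Take $\widehat u(p)=1$ if $\rho\le0$, and $\widehat u(p)=0$ if $\rho>N$.

The two terms involving $\widetilde\chi$ in (4) form a control variate. They cancel the sampling noise of the small calibration set.

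### 4.3. Budgeted adjustment under stationarity

The second rule corrects only upward. An error budget, which under the model almost never binds, makes it valid. Put

$$\ell=\lfloor n^{0.9}\rfloor,\qquad \nu=\lfloor n/\ell\rfloor-2,\qquad w=\ell n^{-0.3},$$

and let $\operatorname{cl}$ denote projection onto $[\alpha\ell-w,\alpha\ell+w]$. Fix an origin $\theta^\circ\in\mathbb R^d$. Partition $\mathbb R^d$ into the dyadic cubes of side $2^{-\lceil0.4\log_2n\rceil}$ based at $\theta^\circ$. In each cube that meets $\Theta_n$, fix a representative from $\Theta_n$.

**Algorithm 2.**

1. **Random phase.** Draw $\xi$ uniformly from $\{1,\dots,\ell\}$. Cut time into blocks of length $\ell$ so that $n+1$ is the $\xi$-th time of block $0$. Blocks $-\nu-1,\dots,-1$ are then fully observed.

2. **Debt.** The anchor $\vartheta_i$ of block $i$ is the representative of the cube containing $\widehat\theta(\text{block }i-1)$. Let $A_i$ be the sum of $\chi_{\vartheta_i,p}$ over block $i$. Put $D=\nu^{-1}\sum_{i=-\nu}^{-1}(\operatorname{cl}(A_i)-\alpha\ell)$.

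3. **Proposal.** Let $J$ be the union of blocks $-\nu,\dots,-1$, and put $\widehat\theta=\widehat\theta(J)$. Let $u_0$ be the smallest multiple $u$ of $1/n$ in $[p,1]$ with $P_J\chi_{\widehat\theta,u}\le\alpha-n^{-0.6}$.

4. **Budget.** Move through block $0$ in time order, predicting with $Q_{\widehat\theta}$. Let $A$ count the anchor's misses so far in this block, and let $E$ count the misses of these predictions. Use level $u_0$ if
$$E+1\le\operatorname{cl}(A)-D,\tag{5}$$
and level $1$ otherwise. Let $\widehat u(p)$ be the level used at time $n+1$.

### 4.4. Monotonicity and nested intervals

For either algorithm and any $p\in[p_0,1-p_0]$, output

$$\widehat q_n(p)=Q_{\widehat\theta}\Big(\max_{p_0\le j/n\le\lceil np\rceil/n}\widehat u(j/n)\ \Big|\ X_{n+1}\Big).\tag{6}$$

This rule is nested, and taking the maximum can only increase coverage. Applying it to $-Y_t$ gives lower bounds. Dividing the miscoverage between the two tails in a fixed ratio then gives valid nested intervals, as long as both levels stay in $[p_0,1-p_0]$. Our optimality statements concern one endpoint at a time.

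## 5. Theoretical Analysis

Assumptions 1–3, stated in Appendix A.1, concern only the working model. They require uniform ergodicity, two parameter derivatives of the log-density with an exponentially integrable envelope, and identifiability. The true process need not belong to the model for validity to hold.

For $b\in(0,1]$, define

$$\gamma(b)=\frac{b^2-1+e^{-b^2}}{b},\qquad \kappa(b)=\frac{(1-b^2)^2+(2b^2-1)e^{-b^2}}{b^2}.$$

Extend both by continuity, so that $\gamma(0)=0$ and $\kappa(0)=1$. Note that $\gamma(1)=\kappa(1)=1/e$.

**Theorem 5.1** (Lower bounds). *Under Assumptions 1–3, fix $p\in(0,1)$ and $\theta\in\Theta$.*

1. *Every rule valid for $\mathcal M$ has $R^*(\theta)\ge V+\tau^2/e$.*
2. *If it also has $B^*(\theta)\le\gamma(b)\tau$ for some $b\in[0,1]$, then $R^*(\theta)\ge V+\kappa(b)\tau^2$.*
3. *Every rule valid for $\mathcal S$ has $R^*(\theta)\ge V+\tau^2/2$.*

**Theorem 5.2** (Attainment under known mixing). *Under Assumptions 1–3, fix $b\in[0,1]$. Algorithm 1 with (6) is nested and valid for $\mathcal M$ at every $p\in[p_0,1-p_0]$. Uniformly over these $p$ and over $\theta$ in compact subsets of $\Theta$,*

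$$R_n(\theta)\to V+\kappa(b)\tau^2,\qquad B_n(\theta)\to\gamma(b)\tau .$$

The two theorems give the exact trade-off between overcoverage and risk. It is steep near zero, since $\gamma(b)\sim b^3/2$ while $1-\kappa(b)\sim3b^2/2$. At $b=1/2$, overcoverage of about $0.058\,\tau/\sqrt n$ already removes about $31\%$ of the charge $\tau^2$.

Call $\theta$ *generic* if, for all large $j$, its distance from the boundaries of the dyadic cubes of side $2^{-j}$ based at $\theta^\circ$ exceeds $2^{-1.1j}$. Almost every $\theta$ is generic, by the Borel–Cantelli lemma. Any given $\theta$ is generic for $\theta^\circ=\theta-(1/3,\dots,1/3)$. For $d=0$ there is no restriction.

**Theorem 5.3** (Attainment under stationarity). *Under Assumptions 1–3, Algorithm 2 with (6) is nested and valid for $\mathcal S$ at every $p\in[p_0,1-p_0]$. For each such $p$ and every generic $\theta$, it has $R^*(\theta)=V+\tau^2/2$.*

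Thus, at every $\theta$, the minimum of $R^*(\theta)$ over rules valid for $\mathcal S$ is $V+\tau^2/2$. We do not claim that one rule attains this value uniformly in $\theta$.

**Corollary 5.4** (I.i.d. versus exchangeable validity). *Let the working model be i.i.d. and satisfy Assumptions 2–3. For every $p$ and $\theta$, the minimum of $R^*(\theta)$ is $V+\tau^2/e$ over rules valid for all i.i.d. laws. It is $V+\tau^2/2$ over rules valid for all exchangeable laws of $(Z_1,\dots,Z_{n+1})$.*

Our assumptions imply $\tau>0$, so the gap is strict. No choice of score or sample split closes it for a conformal upper bound.

## 6. Application to Cornish–Fisher Curves

Let $X_t$ be a fixed-length window of past values of $Y$, like the residual window of CQACP, or an i.i.d. covariate. Let $v(x)$ be a bounded feature vector. Its components are assumed linearly independent in $L^\infty$, with respect to Lebesgue measure in the first case and the covariate law in the second. For a coefficient matrix $\theta$, set

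$$Q_\theta(p\mid x)=\psi_K(z_p)^\top\theta\,v(x).\tag{7}$$

**Proposition 6.1.** *Let $K\ge2$ be even. Suppose that, for some $c>0$,*

$$\psi_K'(z)^\top\theta\,v(x)\ge c(1+|z|)^{K-2}\quad\text{for all }z,\ x\text{ and }\theta\in\Theta.$$

*Then (7) satisfies Assumptions 1–3 for every sufficiently large $m_0$.*

The condition is a strict, global form of the non-crossing constraint. Table 2 evaluates our formulas for $K=2$ without features. In this Gaussian location–scale case, $V=\Phi'(z_p)^2(1+z_p^2/2)$.

| $p$ | No guarantee | I.i.d. validity | Exchangeable validity | Split conformal |
|---|---|---|---|---|
| 0.90 | 0.62 | 0.76 | 0.81 | 1 |
| 0.95 | 0.53 | 0.70 | 0.76 | 1 |
| 0.99 | 0.27 | 0.54 | 0.63 | 1 |

*Table 2.* Optimal asymptotic risks divided by $p(1-p)$. These are evaluations of formulas, not simulations.

## 7. Conclusion

For regular parametric working models and one-sided bounds, pooling across quantile levels is compatible with finite-sample coverage, and we have found the exact first-order cost. It is $\tau^2/e$ under independence or known geometric mixing, and $\tau^2/2$ under exchangeability or stationarity.

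The risk statements are asymptotic, concern squared coverage error, and are evaluated under the working model. Our block sizes are chosen to keep the proofs short, and $n_0$ may be large. Natural next questions are practical tuning, CF orders that grow with $n$, and intervals constrained only in their total two-sided coverage.

# A. Proofs

## A.1. Assumptions

**Assumption 1** (Uniform ergodicity). For every $\theta$, the $m_0$-step transition laws of $(Z_t)$ from any two starting points are within $1/4$ in total variation.

In particular, $\mathbb P_\theta\in\mathcal M$, with room for small perturbations.

**Assumption 2** (Smoothness). The density $f_\theta(y\mid x)$ is positive, and $\log f_\theta$ is twice continuously differentiable in $\theta$. Its gradient and Hessian are bounded in norm, for all $\theta$, by a function $M(x,y)\ge1$ with $\sup_{\theta,x}\mathbb E_\theta[e^{c_0M}\mid X=x]<\infty$ for some $c_0>0$. The score $s_\theta$ is continuous in $y$.

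**Assumption 3** (Identifiability). There is $c_1>0$ such that $\mathbb E_\theta\log(f_\theta/f_\vartheta)(Z_1)\ge c_1|\theta-\vartheta|^2$ for all $\theta,\vartheta\in\Theta$.

**Conventions.** A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. We write $A_n=\widetilde O(a_n)$ if, for some $C$, we have $|A_n|\le a_n(\log n)^C$ outside an event of negligible probability. Under the model, all bounds are uniform over $p$ in a compact subset of $(0,1)$ and $\theta$ in a compact subset of $\Theta$. By a union bound, they hold simultaneously for polynomially many choices. They may therefore be evaluated at data-dependent points of $\Theta_n$ and of the level grid.

For laws in $\mathcal M$, we have $\beta(m)\le n^{-\log_2n}$. Replacing $O(n)$ blocks, separated by at least $m$, with independent copies thus changes their joint law negligibly in total variation.

## A.2. Preliminary lemmas

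**Lemma A.1** (Concentration). *Let $J\subset\{-n,\dots,n+1\}$ be nonempty. Under $\mathbb P_\theta$, if $|\varphi|\le CM^2$, then*

$$P_J\varphi-\pi\varphi=\widetilde O\big(\sqrt{\pi\varphi^2/|J|}+1/|J|\big).$$

*The same holds for $|\varphi|\le1$ under every law in $\mathcal M$ with marginal $\pi$, with constants depending only on $m_0$.*

*Proof.* In the first case, set $\varphi$ to zero where $M>(\log n)^2$. This changes its mean negligibly, and changes the sum only with negligible probability. Split $J$ into its $m$ residue classes modulo $m$. Replace each class by an i.i.d. sample and apply Bernstein's inequality with failure probability $e^{-(\log n)^2}$. Then sum over the classes. ∎

**Lemma A.2** (Local expansions). *Put $\Delta=\vartheta-\theta$ and $\epsilon=|\Delta|+|u-p|$. For small $\epsilon$, uniformly in $x$:*

1. *$f_\vartheta/f_\theta-1-s^\top\Delta$ has conditional $L^4$ norm $O(|\Delta|^2)$.*
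2. *$\mathbb E_\theta[|\chi_{\vartheta,u}-\chi|\mid x]=O(\epsilon)$, and $F_\theta(Q_\vartheta(u\mid x)\mid x)=u+g(x)^\top\Delta+O(\epsilon^{3/2})$.*
3. *$\pi s_\vartheta=-I\Delta+O(|\Delta|^2)$, and $\pi\log(f_\vartheta/f_\theta)=-\Delta^\top I\Delta/2+O(|\Delta|^3)$.*

*Proof.* Let $l=\log(f_\vartheta/f_\theta)$. Then $|l|\le M|\Delta|$ and $|l-s^\top\Delta|\le M|\Delta|^2$. The remainder in part 1 is at most $2|\Delta|^2M^2e^{M|\Delta|}$, which proves that part. It also shows that the score has conditional mean zero.

For part 2, write

$$1-u=\mathbb E_\theta[\chi_{\vartheta,u}e^l\mid x]=\mathbb E_\theta[\chi_{\vartheta,u}\mid x]+\mathbb E_\theta[\chi_{\vartheta,u}s\mid x]^\top\Delta+O(|\Delta|^2).$$

For fixed $x$, the functions $\chi_{\vartheta,u}$ and $\chi$ are indicators of nested half-lines. This gives the first claim. By Cauchy–Schwarz, the coefficient of $\Delta$ is then $g(x)+O(\epsilon^{1/2})$, which gives the second.

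Part 3 follows by expanding the identities $\pi(s_\vartheta e^l)=0$ and $\pi e^l=1$. ∎

We record three consequences.

- Assumption 3 and part 3 give $I\succeq2c_1\mathrm{Id}$. Moreover $\tau>0$, because $\chi$ jumps in $y$, while $s$ is continuous and $f_\theta>0$.
- The transition kernels are Lipschitz in $\theta$ in total variation. By Assumption 1, so are the stationary laws. With the moment bounds, this makes $V$ and $\tau$ continuous in $(\theta,p)$.
- The sequences $s(Z_t)$ and $h(Z_t)$ are martingale differences. By Burkholder's inequality, $\sqrt{|J|}P_Js$ and $\sqrt{|J|}P_Jh$ have bounded fourth moments.

**Lemma A.3** (Fitted curves). *If $|J|\ge\sqrt n$, then*

$$\widehat\theta(J)-\theta=I^{-1}P_Js+\widetilde O(|J|^{-3/4})=\widetilde O(|J|^{-1/2}).\tag{8}$$

*If $|J|\ge n/(\log n)^C$, $\vartheta\in\Theta_n$, $nu\in\mathbb Z$ and $|\vartheta-\theta|+|u-p|=\widetilde O(n^{-1/2})$, then*

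$$P_J\chi_{\vartheta,u}=P_J\chi+p-u-\bar g^\top(\vartheta-\theta)+\widetilde O(n^{-3/4}).\tag{9}$$

*Proof.* Keep the notation $l$ and $\Delta$. Assumption 3 and Lemma A.1, applied to $l/|\Delta|$, give

$$P_Jl\le-c_1|\Delta|^2+\widetilde O(|\Delta||J|^{-1/2})$$

on the net. At the net point nearest to $\theta$, we have $P_Jl=\widetilde O(1/n)$. Hence the maximizer has $\Delta=\widetilde O(|J|^{-1/2})$.

In that range, Lemma A.2 and Lemma A.1, applied to $(l-s^\top\Delta)/|\Delta|^2$, give

$$P_Jl=\Delta^\top P_Js-\tfrac12\Delta^\top I\Delta+\widetilde O(|J|^{-3/2}).$$

Comparing with the net point nearest to $\theta+I^{-1}P_Js$ proves (8). For (9), apply Lemma A.1 to $\chi_{\vartheta,u}-\chi$ and use Lemma A.2(2). ∎

**Lemma A.4** (Stationary extension). *Suppose that a law of $(Z_1,\dots,Z_{n+1})$ gives the same distribution to its first $n$ and its last $n$ coordinates. Then it is a marginal of a stationary process.*

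*Proof.* Use the conditional law of the last coordinate given the first $n$ as a Markov kernel of order $n$. The common $n$-dimensional marginal is invariant for this kernel. ∎

## A.3. Proof of Theorem 5.1

Assume $R^*(\theta)<\infty$. Then $\delta_n=\sqrt n\,(F_\theta(\widehat q_n\mid X_{n+1})-p)$ is bounded in $L^2(\mathbb P_\theta)$.

**Step 1: alternatives.** For $a\in\mathbb R^d$ and $b\in\mathbb R$, put $\vartheta=\theta+(a-b\eta/\tau)/\sqrt n$ and

$$r=\frac{f_\vartheta}{f_\theta}\Big(1+\frac{b(\chi_{\vartheta,p}-\alpha)}{\tau\sqrt n}\Big),\qquad \zeta=a^\top s+\frac{bh}{\tau}.$$

For large $n$, $rf_\theta$ is a conditional density and $|\log r|\le CM/\sqrt n$. By Lemma A.2, both $r-1$ and $\log r$ equal $\zeta/\sqrt n$ up to a remainder of conditional $L^2$ norm $O(n^{-3/4})$.

Replacing $f_\theta$ by $rf_\theta$ changes the transition kernel by $O(n^{-1/2})$ in total variation. The perturbed chain therefore satisfies Assumption 1 with $1/2$ in place of $1/4$. Its stationary law $\mathbb P^{a,b}$ belongs to $\mathcal M$, and its one-time marginal converges to $\pi$ in total variation. Note that $\mathbb P^{a,0}=\mathbb P_{\theta+a/\sqrt n}$.

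Let $L^{a,b}=\prod_{t=1-m}^{n+1}r(Z_t)$. The measure $L^{a,b}\,d\mathbb P_\theta$ runs the perturbed chain from time $-m$. On $(Z_1,\dots,Z_{n+1})$ it therefore differs negligibly from $\mathbb P^{a,b}$. Since $\mathbb E_\theta[r^4\mid x]\le1+C/n$, the variables $L^{a,b}$ are bounded in $L^4$.

Define

$$S_n=\frac1{\sqrt n}\sum_{t=1}^{n-m}s(Z_t),\qquad W_n=\frac1{\tau\sqrt n}\sum_{t=1}^{n-m}h(Z_t).$$

Expanding $\pi r=1$ gives $\pi\log r=-\pi\zeta^2/(2n)+O(n^{-5/4})$. Lemma A.1, applied to $\sqrt n\log r-\zeta$, then yields

$$\log L^{a,b}=a^\top S_n-\tfrac12a^\top Ia+bW_n-\tfrac12b^2+\widetilde O(n^{-1/4}).\tag{10}$$

The moment bound and (10) also hold with the factor $t=n+1$ omitted.

**Step 2: the limit problem.** By the martingale central limit theorem and mixing, along a subsequence,

$$(\delta_n,g(X_{n+1}),S_n,W_n)\Rightarrow(\delta,G,S,W),$$

where $G$, $S\sim N(0,I)$ and $W\sim N(0,1)$ are independent. All limits below are along this subsequence. Write

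$$\mathbb E_a[\,\cdot\,]=\mathbb E\big[\,\cdot\;e^{a^\top S-a^\top Ia/2}\big],\qquad \delta_a=\delta-G^\top a,\qquad \lambda_b(W)=e^{bW-b^2/2}.$$

Under the density $rf_\theta$, the conditional coverage minus $p$, multiplied by $\sqrt n$, equals

$$\delta_n-\mathbb E_\theta[\chi\zeta\mid X_{n+1}]+O\big(n^{-1/4}(1+|\delta_n|^{1/2})\big).\tag{11}$$

To see this, expand $r$ and then replace $\mathbf 1\{Y\le\widehat q_n\}$ by $1-\chi$ in the term containing $\zeta$. These two indicators differ on a set of conditional probability $|\delta_n|/\sqrt n$, so Cauchy–Schwarz bounds the error.

We have $\pi(\chi\zeta)=\bar g^\top a+b\tau$. The product of $\delta_n$ and the likelihood ratio is bounded in $L^{4/3}$, hence uniformly integrable. Thus (10) and (11) give

$$\sqrt n\,\big(\mathbb P^{a,b}(Y_{n+1}\le\widehat q_n)-p\big)\to\mathbb E_a[\delta_a\lambda_b(W)]-b\tau.\tag{12}$$

For $b=0$, we have $\mathbb E_\theta[\chi\zeta\mid x]=g(x)^\top a$. So (10), (11) and Fatou's lemma give

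$$\mathbb E_a\delta_a^2\le R^*(\theta)\quad\text{for every }a.\tag{13}$$

**Step 3: a risk inequality.** We claim that, for nonzero $\psi\in L^2(N(0,1))$,

$$\mathbb E_a[\delta_a\psi(W)]\ge\tau\,\mathbb E\psi(W)^2\ \text{ for all }a\quad\Longrightarrow\quad R^*(\theta)\ge V+\tau^2\,\mathbb E\psi(W)^2.\tag{14}$$

Give $a$ the prior $N(0,cI^{-1})$. Its posterior mean is $\widehat a=\frac c{1+c}I^{-1}S$. Under the joint law, $\widehat a-a$ is independent of $(\delta,G,S,W)$ and has covariance $\frac c{1+c}I^{-1}$. Hence

$$\mathbb E\delta_a^2=\tfrac c{1+c}V+\mathbb E(\delta-G^\top\widehat a)^2,\qquad \mathbb E[(\delta-G^\top\widehat a)\psi(W)]=\mathbb E[\delta_a\psi(W)].$$

By Cauchy–Schwarz, the hypothesis of (14) gives $\mathbb E(\delta-G^\top\widehat a)^2\ge\tau^2\mathbb E\psi(W)^2$. Now use (13) and let $c\to\infty$.

**Step 4: parts 1 and 2.** Validity for $\mathcal M$ and (12) give $\mathbb E_a[\delta_a\lambda_b]\ge b\tau$. For $b\in(0,1]$, take

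$$\psi=\big(b^2-1+e^{-b^2}\lambda_b\big)/b .$$

Then $\mathbb E\psi=\gamma(b)$ and $\mathbb E[\psi\lambda_b]=b$, so

$$\mathbb E\psi^2=\frac{b^2-1}{b}\,\gamma(b)+e^{-b^2}=\kappa(b).$$

For $b=1$ the constant term of $\psi$ vanishes, and (14) proves part 1.

In part 2, (12) at the alternatives $\mathbb P^{a,0}$ gives $\mathbb E_a\delta_a\le\gamma(b)\tau$. Since $b^2-1\le0$, we again have $\mathbb E_a[\delta_a\psi]\ge\tau\kappa(b)$, and (14) applies. The case $b=0$ follows by letting $b\downarrow0$, because $\gamma\ge0$.

**Step 5: part 3.** Let $\psi=\sum_jc_j\lambda_{b_j}$ be a nonzero finite sum that is nonnegative on $\mathbb R$. The coefficients may be negative. Fix $a$ and $\epsilon>0$, and put $c_j'=c_j+\epsilon|c_j|$.

By (10), outside a negligible event each $L^{a,b_j}$ equals a common positive factor times $\lambda_{b_j}(W_n)(1+o(1))$, with a uniform $o(1)$. So $\sum_jc_j'L^{a,b_j}\ge0$ there, for large $n$. The $L^4$ bound now shows that the signed measure

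$$\mu=\sum_jc_j'\,\mathbb P^{a,b_j}\quad\text{on }(Z_1,\dots,Z_{n+1})$$

has a negative part $\mu^-$ of negligible mass.

Add to $\mu$ all $n+1$ cyclic shifts of $\mu^-$. The result is nonnegative and nonzero, and its first $n$ and last $n$ coordinates have the same marginal. By Lemma A.4, its normalization comes from a law in $\mathcal S$. Validity under that law gives

$$\sum_jc_j'\big(\mathbb P^{a,b_j}(Y_{n+1}\le\widehat q_n)-p\big)\ge-(n+1)\|\mu^-\|.$$

Multiply by $\sqrt n$, use (12), and let $\epsilon\downarrow0$:

$$\mathbb E_a[\delta_a\psi(W)]\ge\tau\sum_jc_jb_j=\tau\,\mathbb E[W\psi(W)].\tag{15}$$

The span of the $\lambda_b$ is dense in $L^4(N(0,1))$. Indeed, an element of $L^{4/3}$ that annihilates it defines a measure with vanishing Laplace transform, and so is zero. The span is also closed under squaring. Approximating $\sqrt{W_+}$ in $L^4$ and squaring, we obtain admissible functions $\psi$ that converge to $W_+$ in $L^2$. Hence (15) gives

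$$\mathbb E_a[\delta_aW_+]\ge\tau/2=\tau\,\mathbb EW_+^2,$$

and (14) completes the proof. ∎

## A.4. Proof of Theorem 5.2

**Step 1: validity.** By (6), it suffices to treat one grid level. Take any law in $\mathcal M$. Replace the blocks $J_0,\dots,J_k$, the points of $\mathcal C$, and $Z_{n+1}$ by independent copies. For large $n$, this changes probabilities by at most $n^{-2}$.

Suppose $b>0$. Given the data in $J_0$, the $x_i$ are i.i.d. with some mean $\mu\ge-1$. The convex function $(1+\mu)^k$ lies above its tangent at $b^2/k$, so

$$(1+b^2/k)^{1-k}(1+\mu)^k\ge k\mu+1-b^2 .$$

Therefore $\mathbb E\Gamma\le0$, which also holds for $b=0$.

Let $\rho^+=\rho+\widetilde\chi(Z_{n+1})$. Given the data in $J_0,\dots,J_k$, this is a symmetric function of the $N+1$ i.i.d. points indexed by $\mathcal C^+=\mathcal C\cup\{n+1\}$. A miss implies that at most $\rho^+$ of their scores are at least as large as the test score. At most $\max(\rho^+,0)$ of the points can have this property, even with ties. By symmetry,

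$$\mathbb P(\text{miss})\le\mathbb E\big(\alpha+\Gamma-1/n+U\big)_+,\qquad U=P_{\mathcal C^+}\widetilde\chi-P_J\widetilde\chi .$$

Here $\mathbb EU=0$ and $|U|\le1$.

Least squares gives $P_{J_0}\widetilde h^2\le1$, and $2^k\le2\log n$. Hence $|\Gamma|\le Cn^{-1/2}\log n$ for all data. By Lemma A.1, applied conditionally on $J_0$, there is $n_0=n_0(m_0,b,p_0)$ such that, for $n\ge n_0$,

$$|\Gamma|+1/n\le\alpha/2,\qquad \mathbb P(|U|\ge\alpha/2)\le n^{-2}.$$

The negative part of $\alpha+\Gamma-1/n+U$ thus has mean at most $n^{-2}$. Under the original law, the miss probability is at most $\alpha-1/n+2n^{-2}\le\alpha$.

**Step 2: removing the pilot.** Now work under $\mathbb P_\theta$. Lemmas A.1–A.3 show that the empirical second moments of $(\widetilde\chi-\alpha,s_{\widetilde\theta})$ over $J_0$ are within $\widetilde O(n^{-1/4})$ of the second moments of $(\chi-\alpha,s)$. Hence

$$\widetilde\eta=\eta+\widetilde O(n^{-1/4}),\qquad \widetilde\sigma=\sigma+\widetilde O(n^{-3/4}),\qquad\text{where }\sigma=\tau/\sqrt{|J|}.$$

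The same lemmas give

$$P_{J_i}\widetilde\chi=P_{J_i}\chi-\bar g^\top(\widetilde\theta-\theta)+\widetilde O(n^{-3/4}),\qquad P_{J_i}s_{\widetilde\theta}=P_{J_i}s-I(\widetilde\theta-\theta)+\widetilde O(n^{-1}).$$

Because $I\eta=\bar g$, the pilot error cancels, and $P_{J_i}\widetilde h=P_{J_i}h+\widetilde O(n^{-3/4})$.

Put $y_i=bP_{J_i}h/(k\sigma)$, and let $x_i^0$ be $y_i$ clipped to $[-1,1]$. Define $\Gamma^0$ as $\Gamma$ with $(\sigma,x_i^0)$ in place of $(\widetilde\sigma,x_i)$. The bracket in (3) is $\widetilde O(1)$ and is $(1+2^k)$-Lipschitz in each $x_i$. Therefore $\Gamma=\Gamma^0+\widetilde O(n^{-3/4})$.

**Step 3: the adjusted level.** By (4) and (9),

$$\rho/N=\alpha+\Gamma^0+P_{\mathcal C}\chi-P_J\chi+\widetilde O(n^{-3/4}).$$

Put $\omega(p)=P_Jh-\Gamma^0$, which is $\widetilde O(n^{-1/2})$. For grid points $u=p+\widetilde O(n^{-1/2})$, (8) and (9) yield

$$P_{\mathcal C}\chi_{\widehat\theta,u}-\rho/N=p-u+\omega(p)+\widetilde O(n^{-3/4}).$$

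The left side is nonnegative exactly when $u<\widehat u(p)$. Hence $\widehat u(p)=p+\omega(p)+\widetilde O(n^{-3/4})$.

Only levels $p'=p+\widetilde O(n^{-1/2})$ can attain the maximum in (6). Moving from $p$ to such a $p'$ changes $h$ in $L^2(\pi)$, and hence $\tau$, by $\widetilde O(n^{-1/4})$. By Lemma A.1, it changes each $P_{J_i}h$ by $\widetilde O(n^{-3/4})$. As in Step 2, it changes $\omega$ by $\widetilde O(n^{-3/4})$. The maximum therefore has the same expansion as $\widehat u(p)$, and Lemma A.2(2) gives

$$F_\theta(\widehat q_n(p)\mid X_{n+1})-p=g(X_{n+1})^\top I^{-1}P_Js+\omega(p)+\widetilde O(n^{-3/4}).\tag{16}$$

**Step 4: moments.** All terms in (16) have polynomially bounded fourth moments. So the remainder is $o(n^{-1/2})$ in $L^2$, and we may treat $J_1,\dots,J_k$ and $X_{n+1}$ as independent. Also $|J|/n\to1$.

After multiplication by $\sqrt n$, the first term has mean zero and second moment tending to $V$. If $b=0$, then $\omega=P_Jh$ is uncorrelated with it, and the theorem follows.

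If $b>0$, then

$$\frac{b\,\omega}{\sigma}=\sum_{i=1}^k(y_i-x_i^0)+b^2-1+(1+b^2/k)^{1-k}\,\Pi,\qquad \Pi=\prod_{i=1}^k(1+x_i^0).$$

The $y_i$ are i.i.d. with mean zero, variance $b^2/k$ and fourth moment $O(k^{-2})$. Each of $|y_i-x_i^0|$, $(y_i-x_i^0)^2$ and $y_i^2-(x_i^0)^2$ is at most $y_i^4$. So the sum tends to zero in $L^2$, and

$$\mathbb E\Pi=(1+O(k^{-2}))^k\to1,\qquad \mathbb E\Pi^2=(1+b^2/k+O(k^{-2}))^k\to e^{b^2}.$$

It follows that $\sqrt n\,\mathbb E\omega\to\gamma(b)\tau$ and $n\,\mathbb E\omega^2\to\kappa(b)\tau^2$.

It remains to bound the cross term. Since $\pi(hs)=0$, we have $\mathbb E[y_1P_{J_1}s]=0$. Independence and Cauchy–Schwarz then give

$$\sqrt n\,\mathbb E[\Pi\,P_Js]=\sqrt n\,(1+\mathbb Ex_1^0)^{k-1}\,\mathbb E[(x_1^0-y_1)P_{J_1}s]=O(k^{-1/2}).$$

The cross term vanishes, which proves both limits. ∎

## A.5. Proof of Theorem 5.3

**Step 1: validity.** Choose $n_0$ so that, for $n\ge n_0$, we have $\nu\ge1$, $\alpha\ell\ge2w$ and $\alpha\ge n^{-0.6}$ at all grid levels.

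Run the budget step through a complete block. Since $|D|\le w$, the inequality $E\le\operatorname{cl}(A)-D$ holds initially. It is preserved, because $A$ never decreases and $E$ can increase only when (5) holds. The block therefore contains at most $\operatorname{cl}(A_0)-D$ misses.

Under any stationary law, the $A_i$ are identically distributed. Hence $\mathbb E[\operatorname{cl}(A_0)-D]=\alpha\ell$. Again by stationarity, the miss probability at time $n+1$ given $\xi=j$ equals the miss probability at position $j$ of a fixed block. Averaging over $j$ gives a miss probability of at most $\alpha$.

**Step 2: the proposal.** Fix a generic $\theta$, a sequence $\theta_n=\theta+O(n^{-1/2})$, and any sequence of phases. Work under $\mathbb P_{\theta_n}$, with $\pi,s,h,g,I$ evaluated at $\theta_n$.

By (8), every block estimator is within $\widetilde O(n^{-0.45})$ of $\theta$. The distance from $\theta$ to the cube boundaries is at least a constant times $n^{-0.44}$. Outside a negligible event, all anchors therefore equal one deterministic point $\vartheta^*=\theta_n+O(n^{-0.4})$.

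Write $\chi^*=\chi_{\vartheta^*,p}$. By Lemmas A.1 and A.2, the sum of $\chi^*$ over any $j\le\ell$ consecutive observed times is $\alpha j+\widetilde O(n^{0.5})$. Since $w\asymp n^{0.6}$, none of $A_{-\nu},\dots,A_{-1}$ is clipped, and

$$D=\ell(P_J\chi^*-\alpha)=\widetilde O(n^{0.5}).$$

For grid points $u=p+\widetilde O(n^{-1/2})$, (8) and (9) give $P_J\chi_{\widehat\theta,u}=\alpha+p-u+P_Jh+\widetilde O(n^{-3/4})$. Hence

$$u_0=p+(P_Jh)_++\widetilde O(n^{-0.6}).\tag{17}$$

**Step 3: the budget does not bind.** Consider the moment after $j<\xi$ steps of block $0$. The count $E$ is at most the sum of $\chi_{\widehat\theta,u_0}$ over these steps. All statements below hold outside a negligible event.

Suppose first that $j\le\ell(1-n^{-0.25})$. Then $E\le\alpha j+\widetilde O(n^{0.5})$. Since $\ell n^{-0.25}\asymp n^{0.65}$,

$$E+1\le\alpha\ell-2w\le\operatorname{cl}(A)-D .$$

Suppose next that $j>\ell(1-n^{-0.25})$. Put $\varphi=\chi^*-\chi_{\widehat\theta,u_0}$, so that $\pi\varphi^2=\widetilde O(n^{-0.4})$. The definition of $u_0$ gives $\ell P_J\varphi\ge D+\ell n^{-0.6}$. Apply Lemma A.1 to $\varphi$, both on $J$ and on the first $j$ times of the block:

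$$A-E\ \ge\ jP_J\varphi-\widetilde O(n^{0.25})\ \ge\ \frac j\ell\big(D+\ell n^{-0.6}\big)-\widetilde O(n^{0.25})\ \ge\ D+1 .$$

The last step uses $(1-j/\ell)|D|=\widetilde O(n^{0.25})$ and $\ell n^{-0.6}\asymp n^{0.3}$. Moreover $A\le\alpha\ell+w$, so $\operatorname{cl}(A)\ge A$.

Thus (5) holds in both cases, and $\widehat u(p)=u_0$ at all grid levels.

**Step 4: the risk.** As in Step 3 of Section A.4, the maximum in (6) does not change the expansion (17). Lemma A.2(2) gives

$$F_{\theta_n}(\widehat q_n(p)\mid X_{n+1})-p=g(X_{n+1})^\top I^{-1}P_Js+(P_Jh)_++\widetilde O(n^{-0.6}).$$

Deleting the last $m$ times of $J$ changes the right side by $\widetilde O(1/n)$. We may therefore treat $X_{n+1}$ as independent of the sums.

We have $|J|/n\to1$ and $\pi(hs)=0$. By the central limit theorem for martingale arrays, $\sqrt n(P_Js,P_Jh)$ converges to a pair of independent $N(0,I)$ and $N(0,\tau^2)$ variables. Its variance and Lindeberg conditions follow from Lemma A.1 and the moment bounds. Fourth moments are bounded, so $R_n(\theta_n)\to V+\tau^2/2$. The sequence $\theta_n$ and the phases were arbitrary, which proves the claim. ∎

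## A.6. Proof of Corollary 5.4

An i.i.d. model satisfies Assumption 1 with $m_0=1$. Choose $p_0$ and $\theta^\circ$ so that $p\in[p_0,1-p_0]$ and $\theta$ is generic. All i.i.d. laws belong to $\mathcal M$. By Lemma A.4, every exchangeable law of $(Z_1,\dots,Z_{n+1})$ is a marginal of a law in $\mathcal S$. Theorems 5.2 and 5.3 therefore give the upper bounds.

For an i.i.d. model, the alternatives $\mathbb P^{a,b}$ are i.i.d. So Step 4 of Section A.3 uses only i.i.d. validity. In Step 5, the measure $\mu$ is permutation invariant, and so is its positive part $\mu+\mu^-$. Applying exchangeable validity to the normalization of this positive part again yields (15). ∎

## A.7. Proof of Proposition 6.1

Write $a=\theta v(x)$ and $T_a(z)=\psi_K(z)^\top a$. The vectors $a$ range over a bounded set. With $z=T_a^{-1}(y)$,

$$\log f=-z^2/2-\log T_a'(z)+\text{const},\qquad (1+|z|)^{K-1}\asymp1+|y|$$

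uniformly in $a$. In particular, the densities are uniformly bounded below on every compact interval.

*Assumption 1.* The i.i.d. case is immediate. For a window of length $L$, the $(L+1)$-step transition laws all dominate a common positive multiple of Lebesgue measure on any fixed cube. Iterating this minorization gives Assumption 1. Taking the cube large enough also shows that the smallest eigenvalue of $\mathbb E_\theta[v(X)v(X)^\top]$ is bounded below uniformly in $\theta$.

*Assumption 2.* Say that a function of $(a,z)$ has order $j$ if each partial derivative with $i$ differentiations in $z$ is $O((1+|z|)^{j-i})$, uniformly in $a$. By the slope condition, $1/T_a'$ has order $2-K$. So $H_i/T_a'$ has order $1$ for every $i\le K-1$.

Differentiation in $a_i$ at fixed $y$ is the operator $\partial_{a_i}-(H_i/T_a')\,\partial_z$, which preserves order $2$. Since $\log f$ has order $2$, its first two parameter derivatives are $O(1+z^2)$. We may therefore take $M=C(1+|y|^{2/(K-1)})$. Under every $\theta$, this is at most a constant times one plus the square of a standard normal variable, so it has a uniform exponential moment. The score is continuous in $y$.

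*Assumption 3.* Norms on polynomials of degree below $K$ are equivalent. So for any $a,a'$ there is $z\in[-1,1]$ with $|T_a(z)-T_{a'}(z)|\ge c'|a-a'|$. By the density lower bound, the two distribution functions differ at $T_a(z)$ by at least $c''|a-a'|$. Pinsker's inequality bounds the conditional Kullback–Leibler divergence below by a constant times $|(\theta-\vartheta)v(x)|^2$. Averaging over $x$ and using the eigenvalue bound gives Assumption 3. ∎
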